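# SHARP BOUNDS ON THE EFFECT OF THE REGENERATION STATE IN PARALLEL SIMULATION-BASED PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A $t$-step prediction for a partially observed Markov chain can be estimated from one long run, or in parallel from independent regenerative cycles that are each continued past their endpoint. In ordinary regenerative simulation, the variance constant does not depend on the regeneration state. We show that here it does, and we ask at how many states this can matter. For a countable, irreducible, positive recurrent chain satisfying a second-moment condition, let $V>0$ be the long-run variance constant and $V_z$ its parallel counterpart at state $z$. We prove that $\sum_z(V/V_z-1)^+\le t-1$. When each prediction averages $m\ge2$ paths, we find the best constant in the bound $\sum_z|V_z/V-1|\le\Lambda_+(t,m)$. The number of states at which the variances differ by a given percentage is then bounded independently of the chain. We also find the extreme values of $V_z/V$, and we show that a central limit theorem at one state transfers to all states if $m\ge2$, but need not if $m=1$.

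## 1 INTRODUCTION

Forecasts for queues, inventories and production lines often have to be made from a coarse summary of the system's state. Let $(X_s:s\ge0)$ be a Markov chain with stationary distribution $\pi$, and suppose that only $Y_s=f(X_s)$ is observed. The quantity to be computed is
$$k_t(y)=\mathbb E_\pi[Y_t\mid Y_0=y].$$

Lim and Glynn (2023) estimate it from one long path. Whenever $Y_s=y$, they launch $m-1$ independent sub-paths of length $t$ from $X_s$, with endpoints $X_{s1},\dots,X_{s,m-1}$. Their estimator is
$$k_n(y)=\frac{\sum_{s<n}\bar Y_sI(Y_s=y)}{\sum_{s<n}I(Y_s=y)},\qquad \bar Y_s=\frac1m\Big(f(X_{s+t})+\sum_{j=1}^{m-1}f(X_{sj})\Big).\tag{1}$$

Tang, Glynn, and Zheng (2025) adapt this estimator to GPUs. They simulate $M$ independent paths from a state $z$, where path $p$ first returns to $z$ at time $\tau_p$, and set
$$\hat k(y;M,m,z)=\frac{\sum_{p=1}^M\sum_{s<\tau_p}\bar Y^p_sI(Y^p_s=y)}{\sum_{p=1}^M\sum_{s<\tau_p}I(Y^p_s=y)}.\tag{2}$$
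A prediction launched late in a cycle ends after that cycle. In (2), these *boundary terms* are read from a private continuation of $t-1$ steps, whereas in (1) they are read from the following cycles. Tang, Glynn, and Zheng point out this difference and prove consistency and a central limit theorem (CLT) for (2). They do not compare the two variances, and their Remark 3 treats the choice of $z$ as immaterial to convergence.

For an ordinary time average, neither the validity of the CLT nor its variance per step depends on $z$ (Chung 1967). The boundary terms break both properties. We therefore ask: *how much can the regeneration state change the variance of (2), and at how many states of one chain can it do so?* We give sharp bounds that involve only $t$ and $m$.

Dependence on the return state has been studied for regenerative *variance* estimators (Glynn and Iglehart 1987; Calvin 1994), in a setting where the point estimator's variance is unaffected. Haas and Shedler (1996) use dependent cycles to estimate passage times, and Calvin and Nakayama (2002) compare estimators that rearrange the segments of a run. Bou-Rabee and de la Peña (2025) obtain a sharp variance factor of two when every transition in an additive functional is replaced by a conditionally independent copy. Our starting point, a martingale decomposition, goes back to Gordin (1969) and was applied to regenerative simulation by Glynn and Iglehart (1995). We know of no earlier variance inequality that sums over all regeneration states.

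In Section 3.1, we express the variances for all $z$ through one random vector, which is cut into blocks at the visits to $z$.

In Section 3.2, we prove the bounds and their sharpness. The key observation is that only $t-1$ cuts are available, and all states must share them.

In Section 3.3, we determine for which $m$ the CLT transfers between states.

In Section 4, we show that the parallel variance never exceeds the long-run variance for monotone birth-death chains with a nondecreasing $f$. This class includes the M/M/1 example of Tang, Glynn, and Zheng (2025).

## 2 THE MODEL, NOTATIONS, AND ASSUMPTIONS

The chain is irreducible and positive recurrent on a finite or countable set $S$, with transition matrix $P$ and natural filtration $(\mathcal F_n)$. Fix $f:S\to\mathbb R$ and a value $y$ with $A:=f^{-1}(y)\ne\varnothing$. Fix integers $t\ge2$ and $m\ge1$, and put $\mu=m-1$. We always assume $\mathbb E_\pi[I_A(X_0)|f(X_t)|]<\infty$. Define
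$$h(x)=I_A(x)\big(P^tf(x)-k_t(y)\big),\qquad v=\sum_{x\in A}\pi(x)\operatorname{Var}_x f(X_t),$$
so that $\pi h=0$. Under $\mathbb P_z$, $\tau$ denotes the first return time to $z$.

**Assumption 1** We have $v<\infty$, and $\mathbb E_{z^*}\big[(\sum_{s<\tau}h(X_s))^2\big]<\infty$ for some state $z^*$.

This holds for every finite chain. Theorem 4 shows that, for $m\ge2$, it is necessary for a $\sqrt M$-CLT for (2).

We use the cycle formula: for nonnegative or integrable $\Phi$,
$$\pi(z)\,\mathbb E_z\sum_{s<\tau}\Phi(X_s,X_{s+1},\dots)=\mathbb E_\pi\Phi(X_0,X_1,\dots).\tag{3}$$

Put $H_s=I_A(X_s)(\bar Y_s-k_t(y))$ and $W=\sum_{s<\tau}H_s$, and define
$$V_z=\pi(z)\,\mathbb E_zW^2 .$$
By (3), $\mathbb E_zW=0$. If $V_z<\infty$, the classical CLT gives
$$\sqrt{M/\pi(z)}\,\big(\hat k(y;M,m,z)-k_t(y)\big)\Rightarrow N\big(0,V_z/\pi(A)^2\big).\tag{4}$$
Since $M$ cycles contain $M/\pi(z)$ steps on average, (4) is on the same scale as a long run of that length. Remark 1 accounts for the cost of the continuations.

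For $w=(w_1,\dots,w_{t-1})$, with $w_0=0$, let
$$\mathcal E(w)=\mu\sum_{j=1}^{t-1}(w_j-w_{j-1})^2 .$$
For $d\in\mathbb R$ and $J=\{j_1<\dots<j_\ell\}\subseteq\{1,\dots,t-1\}$, let $Q_J(w,d)$ be the sum of the squared increments of the sequence $0,w_{j_1},\dots,w_{j_\ell},d$. In particular, $Q_\varnothing(w,d)=d^2$.

The inequalities of Section 3 never use the fact that $A$ is a level set of $f$. They therefore also cover linear combinations of a vector-valued $f$, and performance functions that differ from the observation.

## 3 THE VARIANCE OF THE PARALLEL ESTIMATOR ACROSS REGENERATION STATES

### 3.1 A Variance Formula and Two Test Chains

Suppose that Assumption 1 holds. Let $\hat h(x)$ be the expected sum of $h(X_s)$, starting from $x$, over the times before the first visit to $z^*$ at a positive time. Then $\hat h(z^*)=0$ and $\hat h-P\hat h=h$. Put
$$u_n=\hat h(X_n)-P\hat h(X_{n-1}).$$
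Under $\mathbb P_{z^*}$, we have $\sum_{n\le N\wedge\tau}u_n=\mathbb E[\sum_{s<\tau}h(X_s)\mid\mathcal F_N]$. This martingale is bounded in $L^2$, so (3) gives $\mathbb E_\pi u_1^2<\infty$.

On a stationary path $X_0,\dots,X_t$, define
$$b_i=\frac1mI_A(X_i)\big[P^if(X_t)-P^{i+1}f(X_{t-1})\big],\qquad 0\le i\le t-1,$$
with $b_i=0$ when $X_i\notin A$. Thus $b_i$ is the revision that step $t$ makes to the prediction launched at time $i$. Let $\delta_i=b_i$ for $i<t-1$ and $\delta_{t-1}=b_{t-1}+u_t$. Finally, set
$$B_j=\sum_{i<j}b_i,\qquad D=\sum_{i=0}^{t-1}\delta_i,\qquad R=\mu\sum_{i=0}^{t-1}b_i^2,\qquad J_z=\{1\le j\le t-1:X_j=z\}.$$
With $B=(B_1,\dots,B_{t-1})$, we have $R\ge\mathcal E(B)$. The sets $J_z$, $z\in S$, are disjoint, and their union is $\{1,\dots,t-1\}$.

**Proposition 1** (Variance Formula) Under Assumption 1, $\sqrt n(k_n(y)-k_t(y))\Rightarrow N(0,V/\pi(A)^2)$ for any initial state, and
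$$V=\mathbb E_\pi[D^2+R],\qquad V_z=\mathbb E_\pi[Q_{J_z}(B,D)+R]<\infty\quad(z\in S).\tag{5}$$
Equivalently,
$$V-V_z=2\sum_{0\le i<j\le t-1}\mathbb E_\pi\big[\delta_i\delta_j;\ z\in\{X_{i+1},\dots,X_j\}\big].\tag{6}$$

*Proof of Proposition 1.* For $s<n\le s+t$, define
$$d_{s,n}=\frac1mI_A(X_s)\big[P^{s+t-n}f(X_n)-P^{s+t-n+1}f(X_{n-1})\big],\qquad e_{s,n}=d_{s,n}+u_nI(n=s+1).$$
Both have conditional mean zero given $\mathcal F_{n-1}$, and $e_{i,t}=\delta_i$. Telescoping gives
$$H_s=h(X_s)+\sum_{n=s+1}^{s+t}d_{s,n}+\zeta_s,\qquad \zeta_s=\frac1mI_A(X_s)\sum_{j=1}^{m-1}\big(f(X_{sj})-P^tf(X_s)\big).\tag{7}$$
Given the main path, the $\zeta_s$ are independent and centered. Orthogonality of martingale increments and stationarity give $\sum_i\mathbb E_\pi b_i^2=v/m^2$. Hence $\mathbb E_\pi\zeta_0^2=\mu v/m^2=\mathbb E_\pi R$.

Under $\mathbb P_z$ we have $X_0=X_\tau$, so $\sum_{s<\tau}h(X_s)=\sum_{s<\tau}u_{s+1}$. Therefore
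$$W=\sum_{s\ge0}\sum_{n=s+1}^{s+t}e_{s,n}I(s<\tau)+\sum_{s<\tau}\zeta_s .$$
The two sums are orthogonal, and the second contributes $\mathbb E_\pi R$ to $V_z$ by (3).

Consider the first sum. For each lag $n-s$, its terms are martingale differences, because $\{s<\tau\}\in\mathcal F_s$. Their second moments are summable by (3). The sum thus converges in $L^2$, and terms with different $n$ are orthogonal. For $s\le s'$,
$$\{s'<\tau\}=\{s<\tau\}\cap\{z\notin\{X_{s+1},\dots,X_{s'}\}\}.$$
Fix $i\le j$, take $n=s+t-i$ and $s'=s+j-i$, and sum over $s$. By (3) and stationarity,
$$\pi(z)\sum_{s\ge0}\mathbb E_z[e_{s,n}e_{s',n};\,s'<\tau]=\mathbb E_\pi\big[\delta_i\delta_j;\ z\notin\{X_{i+1},\dots,X_j\}\big].$$
Now cut the list $\delta_0,\dots,\delta_{t-1}$ just before each index in $J_z$. The event on the right says that $i$ and $j$ lie in the same block. Summing over ordered pairs gives the expected sum of the squared block totals, which is $\mathbb E_\pi Q_{J_z}(B,D)$. This proves the formula for $V_z$.

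For the long run, take a two-sided stationary chain. By (7) and Poisson's equation,
$$\sum_{s<n}H_s=\sum_{l=1}^n\Big(\sum_{s=l-t}^{l-1}e_{s,l}+\zeta_{l-1}\Big)+O_P(1).$$
The remainder consists of $\hat h(X_0)-\hat h(X_n)$ and a bounded number of terms $d_{s,l}$. The summands are stationary ergodic martingale differences with variance $\mathbb E_\pi[D^2+R]$. Their sum divided by $\sqrt n$ is asymptotically normal with this variance (Billingsley 1961). The denominator of (1) is asymptotic to $n\pi(A)$, which gives the stated limit. The stationary chain reaches any given state at an almost surely finite time, and starting the sum there changes it by $O_P(1)$. So the initial state is irrelevant.

Subtracting the two formulas in (5) gives (6). □

The next proposition shows that the variables in (5) can be prescribed almost freely. It supplies all of our sharpness examples.

**Proposition 2** (Test Chains) Let $(w,d)$ be such that the increments $\beta_i=w_{i+1}-w_i$, $0\le i\le t-2$, and $\omega=d-w_{t-1}$ are all nonzero.

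(a) There is a finite model with distinct states $z_1,\dots,z_{t-1}$ such that
$$\frac{V_{z_j}}V=\frac{Q_{\{j\}}(w,d)+\mathcal E(w)}{d^2+\mathcal E(w)},\qquad 1\le j\le t-1,$$
and $V_z=V$ at all other states.

(b) There is a sequence of finite models, each with a state $z$, along which
$$\frac{V_z}V\to\frac{Q_{\{1,\dots,t-1\}}(w,d)+\mathcal E(w)}{d^2+\mathcal E(w)} .$$

*Proof of Proposition 2.* Take $y=0$. Both constructions contain two branches $(1,\varepsilon)\to(2,\varepsilon)\to\dots\to(2t,\varepsilon)$, $\varepsilon=\pm1$, which are traversed deterministically. On them,
$$f(j,\varepsilon)=\begin{cases}\varepsilon m\beta_{j-1},&1\le j<t,\\ 0,&j=t,\\ 1,&t<j<2t,\\ \varepsilon\omega,&j=2t.\end{cases}$$

For (a), add states $z_0,\dots,z_{t-1}$ with $f=0$. The chain moves along $(2t,\varepsilon)\to z_0\to\dots\to z_{t-1}$ and then enters a branch chosen by a fair coin.

For (b), add a single state $z$ with $f(z)=0$, which is entered from $(2t,\varepsilon)$. The chain stays at $z$ with probability $1-\eta$ and otherwise enters a branch chosen by a fair coin.

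In both cases, symmetry gives $P^if=0$ at the added states for $0\le i\le t$. Hence $k_t(0)=0$, and $h$ vanishes except for $h(t,\varepsilon)=\varepsilon\omega$. We may take $\hat h(j,\varepsilon)=\varepsilon\omega$ for $j\le t$ and $\hat h=0$ elsewhere. It follows that $u_t$ and all the $b_i$ vanish unless $X_t=(1,\varepsilon)$ for some $\varepsilon$. On that event,
$$b_i=I_A(X_i)\,\varepsilon\beta_i\quad(i\le t-2),\qquad b_{t-1}=0,\qquad u_t=\varepsilon\omega .$$

In (a), this event forces $X_i=z_i$ for all $i<t$. Thus $(B,D)=\varepsilon(w,d)$, $R=\mathcal E(w)$ and $J_{z_j}=\{j\}$, and (5) gives the claim.

In (b), the conditional probability that $X_0=\dots=X_{t-1}=z$ is $(1-\eta)^{t-1}$. All variables in (5) are bounded uniformly in $\eta$, so the claim follows on letting $\eta\downarrow0$. □

### 3.2 Sharp Bounds on the Effect of the Regeneration State

Throughout this subsection, Assumption 1 holds and $V>0$. We abbreviate $Q_{J_z}(B,D)$ to $Q_{J_z}$.

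**Theorem 1** (Total Efficiency Gain) For every $m\ge1$,
$$\sum_{z\in S}\Big(\frac V{V_z}-1\Big)^+\le t-1 .$$
For $m=1$, the constant cannot be improved.

*Proof of Theorem 1.* Put $Z=D^2+R$. The $1+|J_z|$ increments that define $Q_{J_z}$ add up to $D$. Hence $Q_{J_z}+R\ge Z/(1+|J_z|)$. By the Cauchy–Schwarz inequality,
$$V^2\le\mathbb E_\pi\Big[\frac Z{1+|J_z|}\Big]\,\mathbb E_\pi\big[Z(1+|J_z|)\big]\le V_z\big(V+\mathbb E_\pi[Z|J_z|]\big).$$
Thus $V_z>0$ and $(V/V_z-1)^+\le\mathbb E_\pi[Z|J_z|]/V$. Sum over $z$ and use $\sum_z|J_z|=t-1$.

For $m=1$, Proposition 2(b) with $w_j=j$ and $d=t$ gives $V/V_z\to t$. □

**Remark 1** For $m=1$, the continuations multiply the expected work by $1+(t-1)\pi(z)$. These relative surcharges also sum to $t-1$. Theorem 1 therefore implies that every chain has a state with $(1+(t-1)\pi(z))V_z\ge V$. Per unit of work, the parallel estimator cannot beat the long run at every state.

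We next control losses as well as gains. Let $m\ge2$ and $c=2t-1$. Define $\theta\in(0,\pi/(2c))$ and $\phi>0$ by
$$\frac{\tan c\theta}{\tan\theta}=c+\frac2{\mu\sin^2\theta},\qquad \frac{\tanh c\phi}{\tanh\phi}=c-\frac2{\mu\sinh^2\phi}.\tag{8}$$
In each equation, the two sides are monotone in opposite directions and cross exactly once. Set
$$\Lambda_+=\frac1{2\mu\sin^2\theta},\qquad\Lambda_-=\frac1{2\mu\sinh^2\phi}.$$

**Proposition 3** (Two Extreme Eigenvalues) For all $(w,d)$,
$$-\Lambda_-\big(d^2+\mathcal E(w)\big)\le2\sum_{j=1}^{t-1}w_j(w_j-d)\le\Lambda_+\big(d^2+\mathcal E(w)\big).\tag{9}$$
Equality holds on the right at $(w^+,-1)$ and on the left at $(w^-,1)$, where
$$w_j^+=\frac12\Big(\frac{\cos(c-2j)\theta}{\cos c\theta}-1\Big),\qquad w_j^-=\frac12\Big(1-\frac{\cosh(c-2j)\phi}{\cosh c\phi}\Big).$$
Moreover,
$$\Lambda_+\le\frac{t^2}{\mu}+\sqrt{\frac{t^3}{3\mu}},\qquad\Lambda_-\le\frac{t-1}2 .$$

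*Proof of Proposition 3.* Both sequences satisfy $w_0^\pm=0$ and $w_t^\pm=w_{t-1}^\pm$, and both increase strictly for $0\le j\le t-1$. The addition formulas give
$$\Lambda_\pm\mu\,(2w_j^\pm-w_{j-1}^\pm-w_{j+1}^\pm)=1\pm2w_j^\pm,\qquad 1\le j\le t-1.\tag{10}$$
We also have
$$\sum_{j=1}^{t-1}\frac{\cos(c-2j)\theta}{\cos c\theta}=\frac{\sin(c-1)\theta}{2\sin\theta\cos c\theta}=\frac12\Big(\frac{\tan c\theta}{\tan\theta}-1\Big),$$
and the same identity holds for the hyperbolic functions. By (8), it follows that
$$\sum_{j=1}^{t-1}w_j^\pm=\Lambda_\pm.\tag{11}$$

For the upper bound, use the coordinates $-d$ and $\sqrt\mu\,(w_j-w_{j-1})$. Then $d^2+\mathcal E(w)$ is the squared Euclidean norm, and the middle form in (9) has a symmetric matrix with nonnegative entries. Equations (10) and (11) say that $(w^+,-1)$ is an eigenvector with eigenvalue $\Lambda_+$. Its coordinates are strictly positive, so $\Lambda_+$ is the largest eigenvalue by the Perron–Frobenius theorem.

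The lower bound is clear for $d=0$, so by homogeneity take $d=1$. The function $\Lambda_-(1+\mathcal E(w))+2\sum_jw_j(w_j-1)$ is strictly convex. By (10), it is minimized at $w^-$. Its minimum is $\Lambda_--\sum_jw_j^-$, which is zero by (11).

Finally, $w_j^-<1/2$ and (11) give the bound on $\Lambda_-$. The Cauchy–Schwarz inequality gives $w_j^2\le j\mathcal E(w)/\mu$ and $(\sum_jw_j)^2\le t^3\mathcal E(w)/(3\mu)$. Together with $2|d|\sqrt{\mathcal E(w)}\le d^2+\mathcal E(w)$, these give the bound on $\Lambda_+$. □

**Theorem 2** (Total Change in Variance) For $m\ge2$,
$$\sum_{z\in S}\Big|\frac{V_z}V-1\Big|\le\Lambda_+,\qquad\sum_{z\in S}\Big(1-\frac{V_z}V\Big)^+\le\Lambda_- .$$
For every $t\ge2$ and $m\ge2$, each bound is attained by a finite chain. The first is attained by a chain with $V_z\ge V$ for all $z$.

*Proof of Theorem 2.* Put $T_j=\sum_{i<j}|b_i|$. Suppose that $J_z\ne\varnothing$, and let $j$ be its largest element. The increments preceding the last one in $Q_{J_z}$ have absolute values summing to at most $T_j$. Hence
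$$(D-B_j)^2\le Q_{J_z}\le T_j^2+(|D|+T_j)^2,$$
and so
$$|Q_{J_z}-D^2|\le2T_j(T_j+|D|).\tag{12}$$
Different states have different largest elements $j$. Applying (9) to $(T,-|D|)$ and using $\mathcal E(T)\le R$, we obtain
$$\sum_z|Q_{J_z}-D^2|\le2\sum_{j=1}^{t-1}T_j(T_j+|D|)\le\Lambda_+(D^2+R).$$
Taking expectations and using (5) proves the first bound.

For the second bound, argue pathwise. After changing all signs if necessary, assume $D\ge0$. Let $w_j$ be the point of $[0,D]$ nearest to $B_j$. This projection is a contraction that fixes $0$ and $D$. Hence $\mathcal E(w)\le R$ and $Q_J(w,D)\le Q_J(B,D)$ for every $J$. For $J=\{j_1<\dots<j_\ell\}$, with the convention $w_{j_{\ell+1}}=D$,
$$D^2-Q_J(w,D)=2\sum_{a=1}^\ell w_{j_a}(w_{j_{a+1}}-w_{j_a})\le2\sum_{j\in J}w_j(D-w_j).$$
The terms in the last sum are nonnegative. Since the sets $J_z$ are disjoint, (9) gives
$$\sum_z(D^2-Q_{J_z})^+\le2\sum_{j=1}^{t-1}w_j(D-w_j)\le\Lambda_-(D^2+R).$$
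Taking expectations proves the second bound.

For sharpness, note that $Q_{\{j\}}(w,d)-d^2=2w_j(w_j-d)$. Apply Proposition 2(a) to $(w^+,-1)$, for which all these terms are positive, and to $(w^-,1)$, for which all are negative. Equality in (9) then gives equality in the respective bounds. □

In particular, for $m\ge2$, at most $\Lambda_+/\epsilon$ states satisfy $|V_z/V-1|\ge\epsilon$. This count does not depend on the size of $S$, the mixing time, or the probability of the observation. We now determine how exceptional a single state can be.

**Theorem 3** (Extremes at One State) Let $\gamma_-$ be the positive root of $\mu\gamma^2+t\gamma=t-1$. For $m\ge2$, let $\rho=(t-1)/\mu$ and $\gamma_+=\rho+\sqrt{\rho^2+\rho}$. For $m=1$, let $\gamma_+=\infty$. Then
$$1-\gamma_-\le V_z/V\le1+\gamma_+\qquad(z\in S),$$
and neither endpoint can be improved, even among finite chains.

*Proof of Theorem 3.* For the upper bound, let $m\ge2$. Since $T_j^2\le\rho R$, (12) gives
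$$Q_{J_z}-D^2\le2\rho R+2|D|\sqrt{\rho R}\le\gamma_+(D^2+R).$$
The last step holds because $\gamma_+$ is the largest eigenvalue of $\begin{pmatrix}2\rho&\sqrt\rho\\ \sqrt\rho&0\end{pmatrix}$. Now take expectations. Equality holds at $z_{t-1}$ in Proposition 2(a) with $w_j=j$ and $d=-(t-1)/\gamma_+$. For $m=1$, the same $w$ with $d\to0$ makes the ratio unbounded.

For the lower bound, write $\gamma=\gamma_-\in(0,1)$ and $\alpha=(1+\gamma\mu)/(t-1)$. The equation for $\gamma$ says that $\alpha/(1+\alpha)=1-\gamma$. If $j=\max J_z$, the Cauchy–Schwarz inequality gives
$$Q_{J_z}+\gamma R\ge\alpha B_j^2+(D-B_j)^2\ge\frac\alpha{1+\alpha}D^2 .$$
Hence $Q_{J_z}+R\ge(1-\gamma)(D^2+R)$, and this is also true when $J_z=\varnothing$. Take expectations. All these steps are equalities for $J_z=\{1,\dots,t-1\}$, $B_j=j$, $D=(t-1)/\gamma$ and $R=\mathcal E(B)$. Proposition 2(b) therefore gives sharpness. □

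**Remark 2** For fixed $t$ and $m\to\infty$, both $\gamma_\pm$ are asymptotic to $\sqrt{(t-1)/m}$. The boundary terms have weight $1/m$ in (2), but their worst-case relative effect decays only like $m^{-1/2}$.

Theorems 1 and 2 also show how to protect against an exceptional state without identifying it. A GPU thread that simulates $r$ cycles can join them into one path and continue only the last. Let $V_z^{(r)}$ be the resulting variance constant per step.

**Corollary 1** (Joining Cycles) For every $z$ and $r\ge1$,
$$\frac{r}{r+t-1}\le\frac{V_z^{(r)}}V,\qquad\text{and, if } m\ge2,\qquad\frac{V_z^{(r)}}V\le1+\frac{\Lambda_+}r .$$

*Proof of Corollary 1.* Append to the state the number of visits to $z$ modulo $r$. The enlarged chain is irreducible and positive recurrent, with stationary probabilities $\pi(x)/r$. It has the same $v$ and the same $V$. It satisfies Assumption 1, because its cycle sum of $h$ is a sum of $r$ copies of the square-integrable variable $\sum_{s<\tau}u_{s+1}$. Each of the $r$ copies of $z$ has parallel variance constant $V_z^{(r)}$. Apply Theorems 1 and 2 to these $r$ states. □

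### 3.3 Transfer of the Central Limit Theorem Between States

We now drop Assumption 1 and keep only the first-moment condition of Section 2. Call $z$ *regular* if $\sqrt M(\hat k(y;M,m,z)-k_t(y))$ is tight as $M\to\infty$.

If normalized i.i.d. sums $M^{-1/2}\sum_pW_p$ are tight, then the summands have finite variance (Ledoux and Talagrand 1991, Section 10.1). The denominator of (2) obeys the strong law. Hence $z$ is regular exactly when $V_z<\infty$, and then (4) holds.

**Theorem 4** (Transfer of the CLT)

(a) If $m\ge2$, the following are equivalent: some state is regular; every state is regular; Assumption 1 holds.

(b) For $m=1$ and $t=2$, there is a model with one state at which (4) holds with positive variance and another state that is not regular.

(c) For $m=1$ and $t=3$, there is a model in which $k_n(y)-k_t(y)=O_P(1/n)$, yet no state is regular.

*Proof of Theorem 4.* (a) By Proposition 1, Assumption 1 makes every state regular. Conversely, let $V_z<\infty$. Given the main path, $W$ is a constant plus finitely many independent sub-path terms. Taking conditional variances and using (3) gives $V_z\ge\mu v/m^2$, so $v<\infty$. As in Proposition 1, the cycle sums of the last two terms in (7) are then square integrable. Subtracting them from $W$ shows that $\sum_{s<\tau}h(X_s)$ is square integrable.

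For the examples, let $\xi$ be symmetric and take nonzero integer values, with finite mean and infinite variance.

(b) Use the chain of Proposition 2(a) with $t=2$, but index the branches by an independent copy of $\xi$ at each passage. Let $f$ take the values
$$\xi,\quad0,\quad1,\quad-\xi+\tfrac12\operatorname{sgn}\xi$$
at the four successive states of a branch. Then $k_2(0)=0$. From $z_0$, we have $W=\tfrac12\operatorname{sgn}\xi$. From $z_1$, we have $W=\xi'-\xi+\tfrac12\operatorname{sgn}\xi$, where $\xi'$ is the independent branch label drawn in the continuation. Thus $0<V_{z_0}<\infty=V_{z_1}$.

(c) Let $(\xi_j)$ be i.i.d. copies of $\xi$, and set $X_{2j}=\xi_j$ and $X_{2j+1}=(\xi_j,\xi_{j+1})$. This is an irreducible positive recurrent chain. Put $f(x)=\tfrac12$, $f(x,x')=x'-x$ and $y=\tfrac12$. Then $k_3(y)=0$, $H_{2j}=\xi_{j+2}-\xi_{j+1}$ and $H_{2j+1}=0$. The numerator of (1) telescopes to a difference of two copies of $\xi$, so the error is $O_P(1/n)$.

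A cycle from $X_0$ to $X_{2L}$ has $W=\xi_{L+1}-\xi_1$. A cycle from $X_1$ to $X_{2L+1}$ has $W=\xi_{L+2}-\xi_2$. In each case, the second variable is determined by the cycle, and the first is a fresh copy of $\xi$ by the strong Markov property. Hence $V_z=\infty$ for every $z$. □

## 4 THE M/M/1 QUEUE

The test chains are artificial, so we also examine a standard class of models. A birth-death chain is stochastically monotone when $P(x,x+1)+P(x+1,x)\le1$ for all $x$. In that case, $P$ preserves nondecreasing functions.

**Theorem 5** (Monotone Birth-Death Chains) Let $X$ be a stochastically monotone birth-death chain on $\{0,1,\dots\}$ or on $\{0,\dots,N\}$. Let $f$ be nondecreasing, and let Assumption 1 hold. Then $V_z\le V$ for all $z$, $t$ and $m$.

*Proof of Theorem 5.* Each $P^if$ is nondecreasing. Hence $h$ is first nonpositive and then nonnegative. Since $\pi h=0$, all partial sums of $\pi(x)h(x)$ are nonpositive. Summing Poisson's equation and using detailed balance gives
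$$\pi(x)P(x,x+1)\big(\hat h(x+1)-\hat h(x)\big)=-\sum_{x'\le x}\pi(x')h(x')\ge0 .$$
So $\hat h$ is nondecreasing. Given $\mathcal F_{t-1}$, every $\delta_i$ is therefore a centered nondecreasing function of $X_t$. Chebyshev's association inequality gives $\mathbb E[\delta_i\delta_j\mid\mathcal F_{t-1}]\ge0$. The events in (6) belong to $\mathcal F_{t-1}$, so every term of (6) is nonnegative. □

The queue studied by Tang, Glynn, and Zheng (2025) moves up with probability $p$ and down with probability $q=1-p$, staying at zero when a down-step is impossible. We take $p<1/2$ for stability. Their observation is $f(x)=\lfloor x/10\rfloor$, with $y=1$ and $t=m=5$. Here $h$ has finite support and $\tau$ has an exponential moment, so Assumption 1 holds and Theorem 5 applies.

The variance does depend on $z$ in this example.

- The state $0$ cannot be reached from $A=\{10,\dots,19\}$ within four steps. Hence (6) gives $V_0=V$.
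- On the event $(X_0,\dots,X_4)=(10,11,10,11,10)$, the variables $\delta_0$ and $\delta_2$ are both strictly larger at $X_5=11$ than at $X_5=9$. Indeed, $f(11)-f(9)=1$ and $P^2f(11)-P^2f(9)=2pq$. The term $(i,j)=(0,2)$ of (6) is then positive for $z=10$, so $V_{10}<V$.

Table 1 evaluates Theorem 3 at the same horizon. For $t=m=5$, equations (8) give $\Lambda_+\approx5.5$ and $\Lambda_-\approx1.4$. With these parameters, no chain covered by Theorem 2 has more than five regeneration states at which the variance doubles.

Table 1: Extreme values of $V_z/V$ over all chains for $t=5$, computed from Theorem 3.

| $m$ | 1 | 2 | 5 | 101 |
|---|---|---|---|---|
| Infimum | 0.200 | 0.298 | 0.446 | 0.823 |
| Supremum | $\infty$ | 9.472 | 3.414 | 1.244 |

## 5 CONCLUSION AND FUTURE WORK

The boundary terms make the variance of the parallel estimator depend on the regeneration state. Under a second-moment condition, the total efficiency gain over all states is at most $t-1$. With at least one sub-path, the total relative change in variance is at most the sharp constant $\Lambda_+$, and the CLT holds either at every state or at none. Without sub-paths, parallelization can destroy the CLT at every state.

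Our test chains are not reversible, and we do not know the sharp constants for reversible chains. We also leave open the best constant in Theorem 1 for $m\ge2$. In continuous time, a prediction window can contain arbitrarily many states, so the counting argument used here would need a replacement.
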